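# The Price of Forgetting: Memory and Minimax Regret in Offline Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a firm that prices $L$ units over $T$ periods using historical data in which some prices never appear. Demand at those prices is restricted only by monotonicity. Bian, Wang and Qi (2024) proposed pessimistic and opportunistic policies for this problem, and both are Markov. Because demand is independent over time, this restriction looks harmless. We show that it can be the dominant source of regret. We construct instances with a single missing price on which every Markov policy, even if randomized and learned from any amount of data, has worst-case regret $L^{1-o(1)}$. On the same instances, a deterministic policy that remembers one period has regret at most $1/L$. We then determine the trade-off between memory and regret. On every instance with minimax regret $\rho$, a seller who discards her history $k$ times can guarantee regret of order
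$$\min\{L^{k/2}\rho,\ L^{k/(k+2)}\rho^{2/(k+2)}\},$$
and this order is optimal for every fixed $k$. For Markov policies, the largest possible loss is a factor $L^{\Theta(T)}$ once $L$ exceeds a fixed polynomial in $T$.

**Keywords:** Offline dynamic pricing; Partial identification; Minimax regret; Markov policies; Lower bounds

## 1 Introduction

In the classical model of dynamic pricing (Gallego and van Ryzin, 1994), the date and the remaining inventory contain everything the seller needs. An optimal policy is a table indexed by these two quantities. Offline pricing methods inherit this form: they estimate demand from historical data and fill in the table by backward induction.

Bian, Wang and Qi (2024), henceforth BWQ, extend this approach to data that omit some prices altogether. They bound the missing demand distributions by those at neighboring observed prices and construct two tables. One is designed for worst-case revenue and the other for worst-case regret. They prove regret bounds for both, and argue that better guarantees would call for further structural assumptions.

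We ask how far such guarantees can be improved without further assumptions. The benchmark is the minimax regret of the instance: the smallest regret that any policy can guarantee over all demand models consistent with the data. The usual reason to go beyond Markov policies is absent here. Demand is independent across periods, and the identified set is a product over periods. No observation made during the selling season rules out any future demand distribution.

Nevertheless, history can reduce regret by a factor that is exponential in the horizon. The reason is that demand cannot depend on inventory. A single demand model must therefore cause losses at many inventory levels at once. A seller who remembers how she reached her current level can act so that every model hurts only a few of the levels she might have reached.

***Managerial insights.*** A firm that maximizes worst-case revenue loses nothing by using a price table. A firm that minimizes worst-case regret may lose a great deal, and more data on the same prices will not help. Keeping a record of recent sales can be worth more than any refinement of the table.

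### 1.1 Main Results and Contributions

First, we give a lower bound that applies to every method whose output is a Markov policy, including both algorithms of BWQ. There are instances on which all such methods have nearly linear regret, while one period of memory gives vanishing regret (Theorem 2 and Corollary 1). The separation extends to every memory length: $m+1$ periods can be exponentially better than $m$.

Second, we bound the possible improvement on every instance. For fixed $k$, discarding the history $k$ times multiplies regret by $O(L^{k/2})$. Regret per unit of inventory also obeys a bound that does not depend on $L$: it rises from $\epsilon$ to $O(\epsilon^{2/(k+2)})$ (Theorem 1).

Third, we show that the two bounds together give the exact worst-case order, for every $k$ and every level of minimax regret (Theorem 3). The exact match holds for memory windows that are long relative to $k$. For Markov policies we determine the exponent up to a universal constant factor.

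### 1.2 Related Literature

***Offline pricing and partial identification.*** Minimax regret goes back to Savage (1951) and is a standard criterion under partial identification (Manski, 2007). Bu, Simchi-Levi and Wang (2023) study its unavoidable level in static pricing with censored data. Apart from BWQ, the closest model is that of Chen, Jin and Qin (2026), who minimize regret over deterministic Markov inventory rules. They give a two-period example in which a lottery over rules reduces regret by a factor of about 1.7, and they leave history-dependent rules outside their benchmark. Lim and Park (2026) study the dynamic inconsistency of minimax-regret rules. History-dependent controls also appear in revenue management against arbitrary arrival sequences (Lan et al., 2008; Ma, Simchi-Levi and Teo, 2021), where the benchmark knows the realized demand.

***Robust Markov decision processes.*** Markov policies maximize worst-case reward under rectangular uncertainty (Iyengar, 2005). With coupled uncertainty, history can be necessary (Wiesemann, Kuhn and Rustem, 2013), and even infinite memory can be needed for exact optimality (arXiv:2612.22698). Those models have a parameter that persists over time and can be learned. Rigter, Lacerda and Hawes (2021) decompose regret into Bellman gaps and optimize it over plans that last several periods. Their error bound is additive and depends on the size of the uncertainty set. We use the same decomposition and the same kind of plans, but compare them with the history-dependent minimax regret. We know of no earlier matching bounds for that comparison.

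***Oblivious algorithms.*** A seller without memory must choose her actions without knowing the distribution of the state. This resembles oblivious routing and universal set cover, where square-root ratios are known (Azar et al., 2003; Hajiaghayi et al., 2005; Jia et al., 2005). Lemma 1 is a convex version of an idea from that literature: serve some requests by a jointly good solution and the rest by their individual optima.

Section 2 sets out the model. Section 3 explains how memory helps. Section 4 states the main results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Models and Assumptions

### 2.1 Background

The seller starts with $X_1=L$ units. In period $t\le T$ she posts a price $A_t$ from a finite set $\mathcal A=\{a_1<\dots<a_K\}\subset(0,1]$. She observes the demand $D_t\in\{0,\dots,L\}$ and earns $A_t\min(D_t,X_t)$. Truncating demand at $L$ does not affect revenue. We adopt the two assumptions of BWQ.

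**Assumption 1 (Demand model).** Given the history and $A_t=a$, the demand $D_t$ has a CDF $F_t(\cdot\mid a)$ that depends only on $t$ and $a$. Inventory evolves as $X_{t+1}=(X_t-D_t)^+$.

**Assumption 2 (Monotonicity).** For all $t$ and $d$, the value $F_t(d\mid a)$ is nondecreasing in $a$.

The offline data are $N$ independent trajectories generated by a fixed behavior policy. Let $\mathcal A_t$ be the set of prices that it uses with positive probability in period $t$. We call these prices *observed*. An *instance* consists of $L$, $T$, $\mathcal A$, the sets $\mathcal A_t$, and the demand laws at the observed prices.

The *identified set* $\mathcal F$ contains all monotone models that agree with these laws. It is a product $\mathcal F_1\times\dots\times\mathcal F_T$, and the data have the same distribution under every $F\in\mathcal F$.

### 2.2 Memory and Regret

Write $V^\pi_t(x;F)$ for the expected revenue of a policy $\pi$ started in period $t$ with inventory $x$. Write $V_t^*(x;F)$ for the optimal value when $F$ is known. The regret of $\pi$ is
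$$\mu(\pi,F)=V_1^*(L;F)-V_1^\pi(L;F).$$

**Definition 1.** A policy belongs to $\Pi_m$ if the distribution from which it draws $A_t$ depends only on $t$, on $X_t$, and on the triples $(X_u,A_u,D_u)$ with $t-m\le u<t$. Define
$$\mathcal R_m=\inf_{\pi\in\Pi_m}\ \sup_{F\in\mathcal F}\ \mu(\pi,F).$$

Thus $\Pi_0$ consists of the randomized Markov policies, $\Pi_\infty$ consists of all policies, and $\mathcal R_\infty$ is the minimax regret.

A *plan* for an interval of periods is a lottery over deterministic rules, each of which maps the demands seen so far in the interval to the next price. We use Kuhn's (1953) theorem in the following form. For a given starting inventory, plans are equivalent to policies that randomize period by period and recall the whole interval. The correspondence does not depend on $F$.

No estimator can have worst-case expected regret below $\mathcal R_\infty$, because within $\mathcal F$ the data act only as a randomization device. The next result shows that each $\mathcal R_m$ can be approached from data. Let $N_t(a)$ count the observations of price $a$ in period $t$.

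**Proposition 1.** *For every $m\le\infty$ there is an estimator $\widehat\pi\in\Pi_m$ such that, on every instance, with probability at least $1-2TK/N^2$,*
$$\sup_{F\in\mathcal F}\mu(\widehat\pi,F)\le \mathcal R_m+4TL^2\max_{t,\ a\in\mathcal A_t}\sqrt{\log N/N_t(a)}.$$

Under the pessimistic criterion, memory has no value.

**Proposition 2.** *On every instance, some deterministic Markov policy maximizes $\inf_{F\in\mathcal F}V_1^\pi(L;F)$ over $\Pi_\infty$.*

## 3 Hedging Across Inventory Levels

### 3.1 Motivations

The following game isolates the role of memory.

**Example 1.** Nature chooses a cell of an $s\times s$ grid, and also marks one row and one column. A fair coin selects either the row or the column through nature's cell. The state is then drawn uniformly from the selected line. The seller chooses to be exposed either to the marked row or to the marked column, and she loses if the state lies on it.

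A seller who remembers the coin chooses the marked line that crosses the selected one. She loses with probability $1/s$, whatever nature does. Now suppose that she sees only the state. Let nature choose its cell uniformly and mark the two lines through it. The state is then independent of the coin, so she loses with probability at least $1/2$.

Thus, with $s^2$ states, forgetting once costs a factor of order $s$. The coin carries no information about nature's choice. It tells the seller which other states she could have occupied.

Three features of the pricing model make it hard to play this game repeatedly.

1. Demand shifts all inventory levels alike. We therefore replace rows and columns by translates of a fine and a coarse arithmetic progression.
2. The seller can avoid nature by posting an observed neighboring price. We make the additional demand at the missing price slightly profitable, so that avoiding it also causes regret.
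3. The same $s^2$ positions must be reused in every repetition. The seller herself must reset her position, and she could use that step to escape. We enforce correct resets by random bulk orders, which act as audits.

### 3.2 A Selection Lemma

The square root in Example 1 is the worst possible. In the following lemma, $i$ is a state, $\tau_i$ is the decision taken there, and $w$ is an unknown distribution of the state.

**Lemma 1 (Selection).** *Let $\mathcal K_1,\dots,\mathcal K_q$ be nonempty compact convex sets. Let $c_i:\mathcal K_i\times\mathcal F\to[0,\infty)$ be bounded, and convex and continuous in the first argument. For $w\in[0,\infty)^q$ put*
$$\psi(w)=\min_{\tau\in\prod_i\mathcal K_i}\ \sup_{F\in\mathcal F}\ \sum_i w_ic_i(\tau_i,F).$$
*There is a single $\tau^*$ such that $\sum_iw_ic_i(\tau_i^*,F)\le2\sqrt q\,\psi(w)$ for all $w$ and $F$.*

## 4 The Price of Forgetting

### 4.1 An Upper Bound for Every Instance

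Divide the horizon into blocks of $m+1$ periods, with the last block possibly shorter. A *block policy* chooses a plan at the start of each block, using only the current inventory. Such a policy belongs to $\Pi_m$.

**Theorem 1.** *Suppose that $k=\lceil T/(m+1)\rceil-1\ge1$. On every instance,*
$$\mathcal R_m\le\min\Big\{(6k)^kL^{k/2}\,\mathcal R_\infty,\ \ 109k^4L^{k/(k+2)}\,\mathcal R_\infty^{2/(k+2)}\Big\}.$$
*The bound is achieved by a block policy, which discards its history $k$ times.*

The first bound comes from applying Lemma 1 at each block boundary. For the second, we group nearby inventory levels. The main difficulty is to keep the grouping error from being multiplied at the other boundaries.

### 4.2 A Lower Bound

Put $C_k=162000\,k^5$. We have not tried to optimize constants.

**Theorem 2.** *Let $k\ge1$, $s\ge2$, $H\ge1$, $m\ge0$ and $T\ge k(m+5)+2$ be integers. There is an instance with inventory $L=C_ks^2H$, in which only one price is ever unobserved, with the following properties.*

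*(i) A deterministic policy in $\Pi_{m+1}$ has regret at most $H(2s)^{-k}$ under every $F\in\mathcal F$.*

*(ii) There is a finitely supported prior on $\mathcal F$ under which every policy in $\Pi_m$ has average regret at least $H/(2\cdot8^kC_k)$.*

Under this prior, the offline data are independent of $F$. Part (ii) therefore also bounds the worst-case expected regret of every estimator with values in $\Pi_m$, for every $N$. In particular, it covers estimators that know the observed demand laws exactly, and lotteries over policies in $\Pi_m$.

The policy in part (i) needs one bit of memory in addition to the inventory. That bit is a function of the demand at an observed price, so it reveals nothing about $F$.

### 4.3 Comparison of Markov and History-Dependent Policies

Let $\Phi_{m,T}(L,\rho)$ be the supremum of $\mathcal R_m$ over instances with horizon $T$, inventory at most $L$, and $\mathcal R_\infty\le\rho$.

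**Theorem 3.** *Let $k\ge1$ and $k(m+5)+2\le T\le(k+1)(m+1)$. For all $L\ge4C_k$ and $0<\rho\le L$,*
$$\Phi_{m,T}(L,\rho)\asymp\min\big\{L^{k/2}\rho,\ L^{k/(k+2)}\rho^{2/(k+2)}\big\},$$
*with constants that depend only on $k$. The lower bound requires only $T\ge k(m+5)+2$.*

There are $m+1$ horizons that correspond to a given $k$ in Theorem 1. Theorem 3 covers all but at most $4k+1$ of them. For Markov policies we obtain the following.

**Corollary 1.** *(i) There is a universal constant $C$ such that, for $T\ge7$ and $L\ge CT^{30}$,*
$$L^{\lfloor(T-2)/5\rfloor/4}\ \le\ \sup\frac{\mathcal R_0}{\mathcal R_\infty}\ \le\ L^{T}.$$
*The supremum is over instances with horizon $T$, inventory at most $L$, and $\mathcal R_\infty>0$.*

*(ii) There is a sequence of instances with $L\to\infty$ and $T=O(\sqrt{\log L})$ for which*
$$\mathcal R_1\le 1/L\qquad\text{and}\qquad\mathcal R_0\ge L\exp\big(-O(\sqrt{\log L})\big).$$
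*The lower bound also holds for the worst-case expected regret of every estimator that outputs a Markov policy.*

Revenue never exceeds $L$, so the regret in part (ii) is within a factor $L^{o(1)}$ of the largest possible. No change to the confidence sets or to the Bellman recursion of BWQ can remove it, as long as the output is Markov. By Proposition 1, an estimator with one period of memory reduces it to $1/L$ as $N\to\infty$, under the same assumptions.

## 5 Discussion

***Pessimism and opportunism.*** The two criteria require different kinds of policies. For worst-case revenue, the inventory is a sufficient state by Proposition 2. For worst-case regret it is not, even approximately. Theorem 1 does show that Markov policies suffice when $\mathcal R_\infty=0$. Theorem 3 shows how quickly this conclusion deteriorates when $\mathcal R_\infty$ is small but positive.

***Scope.*** Theorem 1 uses only Assumption 1 and the product form of $\mathcal F$. It therefore also holds under the piecewise monotonicity considered by BWQ. Our upper bounds are existence results, and we make no claim about computation. The hard instances use bulk orders and closely spaced prices. They establish limits on guarantees in the nonparametric model and are not meant to describe typical markets.

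***Open questions.*** For fixed $T\ge7$, Theorems 1 and 2 place the exponent of $L$ in the worst ratio $\mathcal R_0/\mathcal R_\infty$ between $\lfloor(T-2)/5\rfloor/2$ and $(T-1)/2$. We do not know its exact value. We also do not know the worst ratio when at most one unit is demanded per period.

## References

Azar, Y., Cohen, E., Fiat, A., Kaplan, H. and Räcke, H. (2003). Optimal oblivious routing in polynomial time. *STOC*.

Bian, Z., Wang, L. and Qi, Z. (2024). A tale of two cities: Pessimism and opportunism in offline dynamic pricing. arXiv:2411.08126.

Bu, J., Simchi-Levi, D. and Wang, L. (2023). Offline pricing and demand learning with censored data. *Management Science*, 69.

Chen, J., Jin, S. and Qin, H. (2026). The data debt of stockouts: Partial identification and minimax-regret inventory control. arXiv:2611.19323.

Gallego, G. and van Ryzin, G. (1994). Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science*, 40.

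Hajiaghayi, M. T., Kleinberg, R. D., Leighton, T. and Räcke, H. (2005). Oblivious routing on node-capacitated and directed graphs. *SODA*.

Iyengar, G. N. (2005). Robust dynamic programming. *Mathematics of Operations Research*, 30.

Jia, L., Lin, G., Noubir, G., Rajaraman, R. and Sundaram, R. (2005). Universal approximations for TSP, Steiner tree, and set cover. *STOC*.

Kuhn, H. W. (1953). Extensive games and the problem of information. *Contributions to the Theory of Games II*.

Lan, Y., Gao, H., Ball, M. O. and Karaesmen, I. (2008). Revenue management with limited demand information. *Management Science*, 54.

Lim, C. and Park, Y. (2026). Dynamically consistent statistical decisions. arXiv:2607.10519.

Ma, W., Simchi-Levi, D. and Teo, C.-P. (2021). On policies for single-leg revenue management with limited demand information. *Operations Research*, 69.

Manski, C. F. (2007). Minimax-regret treatment choice with missing outcome data. *Journal of Econometrics*, 139.

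Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18.

Rigter, M., Lacerda, B. and Hawes, N. (2021). Minimax regret optimisation for robust planning in uncertain Markov decision processes. *AAAI*. arXiv:2012.04626.

Savage, L. J. (1951). The theory of statistical decision. *Journal of the American Statistical Association*, 46.

*The complete computational complexity of discounted robust Markov decision processes* (2026). arXiv:2612.22698.

Wiesemann, W., Kuhn, D. and Rustem, B. (2013). Robust Markov decision processes. *Mathematics of Operations Research*, 38.

---

# Appendix: Proofs and Auxiliary Lemmas

## A.1 Lemma 2 and its Proof

**Lemma 2.** *Run the same plan from inventories $x$ and $x'$ under the same $F$. The runs can be coupled so that their revenues differ by at most $a_K|x-x'|$ and their final inventories differ by at most $|x-x'|$. Consequently, $V_t^*(\cdot\,;F)$ is $a_K$-Lipschitz.*

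*Proof.* Neither the plan nor the demand depends on inventory, so both runs can use the same prices and demands. The run with more inventory sells at least as much in each period, and at most $|x-x'|$ more in total. This gives both bounds. For the last claim, run an optimal plan for one inventory from the other. ∎

## A.2 Proof of Proposition 1

Put $\delta_t(a)=\sqrt{\log N/N_t(a)}$, and let $\delta$ be its maximum over all $t$ and $a\in\mathcal A_t$. There is nothing to prove when $\delta=\infty$. Let $\widehat{\mathcal F}$ contain the monotone models that are within $\delta_t(a)$, in sup norm, of each available empirical CDF. Let $\widehat\pi$ minimize the worst-case regret over $\widehat{\mathcal F}$ within $\Pi_m$. If $\widehat{\mathcal F}$ is empty, choose $\widehat\pi$ arbitrarily.

The empirical CDF of $n$ independent observations has sup-norm error above $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$ (Massart, 1990). Apply this conditionally on the prices posted in period $t$, and take a union bound. With probability at least $1-2TK/N^2$, every error is at most $\delta_t(a)$. On this event, $\mathcal F\subseteq\widehat{\mathcal F}$.

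Take $G\in\widehat{\mathcal F}$. Clip each $G_t(d\mid a)$ to the interval between the true CDF values at the nearest observed prices weakly below and weakly above $a$. Use $0$ or $1$ when the corresponding neighbor does not exist. Clipping preserves monotonicity in $a$ and $d$, so the result $G'$ lies in $\mathcal F$. Since $G$ is monotone and within $2\delta$ of the truth at observed prices, $|G-G'|\le2\delta$ everywhere.

Corresponding demand laws are therefore within $2L\delta$ in total variation. Revenue lies in $[0,L]$, so every policy's value changes by at most $2TL^2\delta$, and its regret by at most $4TL^2\delta$. Hence, for every $\pi\in\Pi_m$,
$$\sup_{\mathcal F}\mu(\widehat\pi,\cdot)\le\sup_{\widehat{\mathcal F}}\mu(\widehat\pi,\cdot)\le\sup_{\widehat{\mathcal F}}\mu(\pi,\cdot)\le\sup_{\mathcal F}\mu(\pi,\cdot)+4TL^2\delta.\qquad∎$$

## A.3 Proof of Proposition 2

Let $F^\circ\in\mathcal F$ give each price the demand law of the nearest observed price weakly above it, and zero demand if there is none. Under $F^\circ$, each unobserved price other than $a_K$ has the same demand as some higher price. Hence there is a deterministic Markov policy $\pi^\circ$ that is optimal for $F^\circ$ and uses only observed prices and $a_K$. Write $V_t^\circ=V^*_t(\cdot\,;F^\circ)$.

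We show by backward induction that $V_t^{\pi^\circ}(\cdot\,;F)\ge V_t^\circ$ for every $F\in\mathcal F$. The step is immediate when $\pi^\circ$ posts an observed price. When it posts an unobserved $a_K$ at inventory $x$, Lemma 2 gives
$$a_Kd+V_{t+1}^\circ(x-d)\ge V^\circ_{t+1}(x)=V_t^\circ(x)\qquad\text{for all }0\le d\le x.$$
So $\pi^\circ$ guarantees $V_1^\circ(L)$, and no policy earns more under $F^\circ$. ∎

## A.4 Proof of Lemma 1

The minimum defining $\psi$ is attained, by compactness and lower semicontinuity. The function $\psi$ is nondecreasing and positively homogeneous. It is also subadditive: if $\tau^u$ and $\tau^v$ are optimal for $u$ and $v$, use $(u_i\tau_i^u+v_i\tau_i^v)/(u_i+v_i)$ in each coordinate with $u_i+v_i>0$. These properties make $\psi$ continuous.

Let $\mathbf 1_i$ be the $i$th unit vector. If $\psi(\mathbf 1_i)=0$, choose $\tau_i^*$ with $c_i(\tau_i^*,\cdot)=0$ and delete that coordinate. Rescale the remaining $c_i$ so that $\psi(\mathbf 1_i)=1$. This does not change the assertion, and it gives $\max_iw_i\le\psi(w)$.

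Let $u$ maximize $\sum_iu_i-\sqrt q\,\psi(u)$ over $[0,1]^q$. Comparison with $0$ gives $\psi(u)\le\sqrt q$. Put $S=\{i:u_i=1\}$. For $i\in S$, let $\tau_i^*=\tau_i^u$. For $i\notin S$, choose $\tau^*_i$ with $c_i(\tau_i^*,\cdot)\le1$.

For any $w$ and $F$,
$$\sum_{i\in S}w_ic_i(\tau_i^*,F)\le(\max_iw_i)\,\psi(u)\le\sqrt q\,\psi(w).$$
Let $v$ agree with $w$ outside $S$ and vanish on $S$. For small $\epsilon>0$, the vector $u+\epsilon v$ is feasible. Optimality of $u$ and subadditivity give
$$\epsilon\sum_iv_i\le\sqrt q\,[\psi(u+\epsilon v)-\psi(u)]\le\epsilon\sqrt q\,\psi(w).$$
Thus the coordinates outside $S$ also contribute at most $\sqrt q\,\psi(w)$. ∎

## A.5 Proof of Theorem 1

Let $t_j=1+j(m+1)$ for $0\le j\le k$, and let $t_{k+1}=T+1$. Block $j$ consists of the periods $t_j,\dots,t_{j+1}-1$. Write $\mu_j(x,\pi,F)$ for the regret of $\pi$ from period $t_j$ with inventory $x$, and set $\mu_{k+1}=0$. For a plan $\tau$ for block $j$, started with inventory $x$, define
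$$g_j(x,\tau,F)=V^*_{t_j}(x;F)-\mathbb E\big[\text{revenue in block }j+V^*_{t_{j+1}}(X_{t_{j+1}};F)\big]\ge0.$$
For a nonnegative measure $\nu$ on inventory levels, define
$$\mathcal R^{(j)}(\nu)=\min_{(\pi_x)}\ \sup_F\ \sum_x\nu(x)\mu_j(x,\pi_x,F),$$
where each $\pi_x$ is a plan for the periods $t_j,\dots,T$.

**Step 1: restarting an optimal policy.** Let $(\pi_x)$ attain $\mathcal R^{(j)}(\nu)$, and let $\tau_x$ be the restriction of $\pi_x$ to block $j$. Let $\nu_F$ be the resulting measure of $X_{t_{j+1}}$ under $F$. We claim that, for every $F$,
$$\sum_x\nu(x)g_j(x,\tau_x,F)\le\mathcal R^{(j)}(\nu)\qquad\text{and}\qquad\mathcal R^{(j+1)}(\nu_F)\le\mathcal R^{(j)}(\nu).\tag{1}$$

Fix $F$. For each $y$ with $\nu_F(y)>0$, define a plan $\pi'_y$ as follows. Draw the starting inventory, the deterministic rule and the demands of block $j$ from their conditional law given $X_{t_{j+1}}=y$. Then continue that rule.

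For $F'\in\mathcal F$, let $F''$ agree with $F$ before $t_{j+1}$ and with $F'$ from then on. Since $\mathcal F$ is a product, $F''\in\mathcal F$. Moreover,
$$\sum_x\nu(x)\mu_j(x,\pi_x,F'')=\sum_x\nu(x)g_j(x,\tau_x,F'')+\sum_y\nu_F(y)\mu_{j+1}(y,\pi'_y,F').$$
The left side is at most $\mathcal R^{(j)}(\nu)$, and both sums on the right are nonnegative. Taking $F'=F$ gives the first part of (1). Taking the supremum over $F'$ gives the second.

**Step 2: the induction hypothesis.** Fix an integer $1\le h\le L$ and put $h_0=h-1$. Partition $\{0,\dots,L\}$ into consecutive bins $S_1,\dots,S_q$ of $h$ levels, the last possibly smaller. Then $q\le2L/h$. Set $\alpha_{k+1}=\beta_{k+1}=0$ and
$$\alpha_j=2\sqrt q\,(2j-1)(1+\alpha_{j+1}),\qquad\beta_j=\beta_{j+1}+3jh_0.$$
For $j=k+1,\dots,1$, we construct a block policy $\sigma_j$ for the periods from $t_j$ on. Its excess regret
$$\varepsilon_j(x,F)=\max_{|x'-x|\le(j-1)h_0}\big(\mu_j(x',\sigma_j,F)-\beta_j\big)^+$$
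will satisfy
$$\sum_x\nu(x)\varepsilon_j(x,F)\le\alpha_j\mathcal R^{(j)}(\nu)\qquad\text{for all }\nu\text{ and }F.\tag{2}$$
The case $j=k+1$ is trivial.

**Step 3: the induction step.** Suppose that $\sigma_{j+1}$ has been constructed. Let $\mathcal K_i$ consist of all assignments of a plan for block $j$ to each $x'\in S_i$. This is a product of simplices. For $\tau\in\mathcal K_i$, put
$$c_i(\tau,F)=\max_{x'\in S_i}\big(\mu_j(x',\ \tau(x')\text{ followed by }\sigma_{j+1},\ F)-\beta_j\big)^+.$$
This function is bounded, and convex and continuous in $\tau$. Let $\sigma_j$ use the selection $\tau^*$ of Lemma 1 in block $j$ and then follow $\sigma_{j+1}$.

Given $\nu$, let $S_i^+$ be the set of levels within $(j-1)h_0$ of $S_i$, and put $w_i=\nu(S_i^+)$. Then
$$\sum_x\nu(x)\varepsilon_j(x,F)\le\sum_iw_ic_i(\tau_i^*,F)\le2\sqrt q\,\psi(w).\tag{3}$$

To bound $\psi(w)$, take the plans $\tau_x$ of Step 1. When $w_i>0$, let every $x'\in S_i$ draw $x\in S_i^+$ with probability $\nu(x)/w_i$ and run $\tau_x$. Call this assignment $\bar\tau_i$. Since $|x-x'|\le jh_0$, Lemma 2 gives
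$$g_j(x',\tau_x,F)\le g_j(x,\tau_x,F)+3jh_0.$$
The coupled runs from $x$ and $x'$ end the block at inventories $X$ and $X'$ with $|X-X'|\le jh_0$. Therefore
$$\mu_{j+1}(X',\sigma_{j+1},F)\le\beta_{j+1}+\varepsilon_{j+1}(X,F).$$
Adding these bounds and subtracting $\beta_j$, we obtain
$$w_ic_i(\bar\tau_i,F)\le\sum_{x\in S_i^+}\nu(x)\big[g_j(x,\tau_x,F)+\mathbb E_x\,\varepsilon_{j+1}(X,F)\big].$$
Each $x$ belongs to at most $2j-1$ of the sets $S_i^+$. Sum over $i$, apply (2) at $j+1$ with the measure $\nu_F$, and use (1). This gives
$$\psi(w)\le(2j-1)(1+\alpha_{j+1})\,\mathcal R^{(j)}(\nu).$$
Together with (3), this proves (2).

**Step 4: conclusion.** In block $0$, follow a policy that attains $\mathcal R_\infty$, and then switch to $\sigma_1$. By (1) and (2), the regret is at most $(1+\alpha_1)\mathcal R_\infty+\beta_1$. We have $1+\alpha_j\le4k\sqrt q\,(1+\alpha_{j+1})$ and $\beta_1\le3k^2h_0$. Hence
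$$\mathcal R_m\le(36k^2L/h)^{k/2}\,\mathcal R_\infty+3k^2(h-1).\tag{4}$$
Taking $h=1$ proves the first bound, and also settles the case $\mathcal R_\infty=0$.

Otherwise, put $u=L^{k/(k+2)}\mathcal R_\infty^{2/(k+2)}$. If $36k^2u>L$, the second bound holds because regret is at most $L$. If not, take $h=\lceil36k^2u\rceil$. The two terms in (4) are then at most $u$ and $108k^4u$. ∎

## A.6 Proof of Theorem 2

### The instance

Set
$$r=6s^2H,\qquad B=12r,\qquad M=3kB,\qquad n=5k,\qquad L=750k^4M=C_ks^2H.$$
Let $\kappa=H/(4L)$ and $\Delta=\kappa r=3H/(2C_k)$. Choose $\eta>0$ with
$$\eta L\le\tfrac12\min\{H(2s)^{-k},\ 8^{-k}\Delta\}.\tag{5}$$
Then $\eta<\kappa$ and $\Delta\le H/4$. The prices are $1$, $p^+=\frac12+\kappa$, $p=p^+-\eta$, and $L+1$ distinct *low* prices in $[\frac12-\eta,\frac12]$.

Define two disjoint progressions in $[0,r/2]$ by
$$I=\{2Hi:1\le i\le s\},\qquad P=\{2Hs(i+1):1\le i\le s\}.$$
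The *trap* $G$ is the set of integers at distance less than $H$ from $(3r+I)\cup(9r+P)$. For integers $0\le z<11r$, put
$$e(z)=B-z+B\,\mathbf 1\{z\notin G\}.$$

There are $k$ stages. Stage $j$ contains five periods called *rounds*, numbered $5j-4,\dots,5j$. They are, in order, a shift round, a noise round, a choice round, a second shift round, and a reset round. Between the noise round and the choice round there are $m$ waiting periods. After stage $k$ come $T-k(m+5)-2$ further waiting periods, a clearance period, and a last period.

Round $i$ has the *label* $\lambda_i=n^2+i$. The sum of all labels is less than $2n^3$. Put
$$\Lambda_0=\sum_{i\le n}\lambda_i,\qquad\Lambda_j=\sum_{i\le5j}\lambda_i+2n^3(k+j)\quad(1\le j\le k).$$
The set of *targets* is
$$\mathcal Y=\{M\Lambda_j+iB:1\le j\le k,\ 0\le i\le2k\}\ \cup\ \{M\Lambda_0+iB:k<i\le2k\}.$$
Every $\Lambda_j$ is less than $6kn^3=750k^4$, so every target is at most $L-2H$.

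Let $\xi_j$ be uniform on $I\cup P$, and let $\zeta_j$ be a fair bit. Demand is given by the following table, where $i$ is the round and $j$ is its stage.

| Period | Price $1$ | Price $p^+$ | Price $p$ | Low prices |
|---|---|---|---|---|
| Shift | $0$ | $M\lambda_i$ | unobserved | $M\lambda_i+2r$ |
| Noise | $0$ | $0$ | $0$ | $M\lambda_i+\xi_j$ |
| Waiting | $0$ | $L$ | $L$ | $L$ |
| Choice | $0$ | $0$ | $0$ | menu: $M\lambda_i+6r\chi$ for $\chi\in\{0,1\}$ |
| Reset | $0$ | $0$ | $0$ | menu: $M\lambda_i+2n^3(k+j)M\zeta_j+e(z)$ for $0\le z<11r$ |
| Clearance | $0$ | $0$ | $0$ | menu: $L$, and $L-H-y$ for $y\in\mathcal Y$ |
| Last | $H$ | $H$ | $H$ | $H$ |

Each menu has at most $L+1$ entries, and they are translates of one law. Assign them in increasing order to the low prices in decreasing order, repeating the largest entry as needed. Assumption 2 then holds.

Let the behavior policy be uniform on all prices, except that it omits $p$ in shift rounds. The demands at $p$ in the two shift rounds of stage $j$ can be written as $M\lambda_{5j-4}+\theta_j$ and $M\lambda_{5j-1}+\theta'_j$. A model $F\in\mathcal F$ is exactly a choice of laws on $\{0,\dots,2r\}$ for the variables $\theta_j$ and $\theta_j'$.

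### A pathwise bound on revenue

Given $F$, draw all the $\theta_j,\theta'_j,\xi_j,\zeta_j$ independently in advance. Call $\zeta_j=1$ an *audit*. Let $J$ be the first audited stage, with $J=k$ if there is no audit. Define
$$U=\frac L2+\frac H2+\kappa\sum_{j\le J}\big(M\lambda_{5j-4}+\theta_j+M\lambda_{5j-1}+\theta'_j\big).$$
This variable does not depend on the policy. The seller's *loss* $\ell$ is $U$ minus her revenue.

She *trades* in a round if she posts a price with nonzero demand. The *remainder* of a trade is its demand minus the label term $M\lambda_i$ and any audit term. Let $Z$ be the sum of all remainders. A stage contributes at most $2r+r/2+6r+2r+24r=34.5r$, so
$$0\le Z\le34.5kr\le M-2H.$$
Let $Y$ be the number of units sold before the clearance period. Define the *bonus*
$$b(Y)=\tfrac12\big(H-\operatorname{dist}(Y,\mathcal Y)\big)^+.$$

**Lemma 3.** *The following statements hold on every path, for every policy.*

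*(a) If $b(Y)=0$, then $\ell\ge H/4$.*

*(b) If $b(Y)>0$, then the seller posted price $1$ in every waiting period and traded in exactly the rounds $1,\dots,5J$. Moreover,*
$$\ell\ge\tfrac12\operatorname{dist}(Z,B\mathbb Z)+\kappa W,$$
*where $W$ is the sum of those $\theta_j$ and $\theta_j'$, $j\le J$, in whose round she did not post $p$. If in addition there is no audit, then $Z>(k+1)B-H$.*

*Proof.* Suppose that $Y<L$. Then nothing was sold in a waiting period, and $Y=M\Lambda+Z$, where $M\Lambda$ collects the label and audit terms of the trades. Since $M$ divides $L$, we have $Y\le L-2H$. Thus the inventory $x=L-Y$ is always either $0$ or at least $2H$.

If $v$ units remain after clearance, the last two periods yield at most
$$\frac{x-v}2+\min(v,H)=\frac x2+\frac{H-|v-H|}2.$$
The only possible values of $v$ are $0$, $x$, and $H+y-Y$ with $y\in\mathcal Y$. In each case the right side is at most $x/2+b(Y)$. Let $Q$ be the number of units sold at $p$ or $p^+$ before clearance. Then
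$$\text{revenue}\le L/2+\kappa Q+b(Y).\tag{6}$$
Since $\kappa Q\le H/4$, part (a) follows.

Now suppose that $b(Y)>0$. Then $Y<L$, and $M\Lambda+Z$ is at distance less than $H$ from a nearest target $M\Lambda_j+iB$, where $0\le j\le k$. Both $Z$ and $iB$ lie in $[0,M-2H]$. Hence $\Lambda=\Lambda_j$ and $\operatorname{dist}(Y,\mathcal Y)=|Z-iB|$.

Divide $\Lambda=\Lambda_j$ by $2n^3$ with remainder. The label sums on the two sides agree, and so do the audit sums. Two or more audits contribute more than $2k$ to the quotient. So the trades include exactly the audit of stage $j$ if $j\ge1$, and no audit if $j=0$.

Next divide the label sum by $n^2$ with remainder. Since $1+\dots+n<n^2$, this determines the number of trades and the sum of their indices. Among sets of a given size, only the initial segment has the smallest index sum. The trades are therefore the rounds $1,\dots,5j$ if $j\ge1$, and all rounds if $j=0$. In the first case $j$ is the first audited stage, and in the second there is no audit. In both cases the trades are the rounds $1,\dots,5J$.

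It follows that $Q$ is at most the sum in the definition of $U$, minus $W$. Now (6) gives the bound on $\ell$. Finally, if there is no audit, then $j=0$ and so $i\ge k+1$. ∎

In particular, $\ell\ge0$ always, and so $V_1^*(L;F)\le\mathbb E_FU$.

### Proof of part (i)

Consider the following policy. It posts $1$ in all waiting periods and in all rounds after stage $J$. In each stage $j\le J$ it acts as follows.

1. It posts $p$ in both shift rounds and a fixed low price in the noise round.
2. It chooses $\chi=1$ if $\xi_j\in I$, and $\chi=0$ if $\xi_j\in P$.
3. It chooses the reset entry indexed by $z_j=\theta_j+\xi_j+6r\chi+\theta_j'$.

In the clearance period it leaves exactly $H$ units if $Y\in\mathcal Y$, and otherwise sells everything. It posts $1$ in the last period.

The remainders of stage $j$ sum to $B$ if $z_j\in G$, and to $2B$ otherwise. Hence $z_j$ equals cumulative sales modulo $B$ just before the reset. An audit has occurred exactly when cumulative sales are at least $2n^3M$. So the only information needed beyond the inventory is whether $\xi_j\in I$. This is read from the demand $m+1$ periods before the choice round. The policy therefore belongs to $\Pi_{m+1}$.

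We have $Y\in\mathcal Y$ except on the event
$$\mathcal B=\{\zeta_j=0\text{ and }z_j\in G\text{ for all }j\le k\}.$$
Every unit is sold within $\eta$ of the price used in deriving (6). Therefore
$$\ell\le\eta L+(H/2)\mathbf 1_{\mathcal B}.\tag{7}$$

Condition on $\theta_j$ and $\theta_j'$. If $\xi_j\in I$, then $z_j\ge6r$, so $z_j\in G$ requires $z_j$ to be at distance less than $H$ from $9r+P$. Suppose that two values $\xi,\xi'\in I$ both have this property. Then
$$|(\xi-\xi')-(u-u')|<2H\qquad\text{for some }u,u'\in P.$$
Both differences are multiples of $2H$, so they are equal. But $|\xi-\xi'|<2Hs$, while $u-u'$ is a multiple of $2Hs$. Hence $\xi=\xi'$.

If $\xi_j\in P$, then $z_j\le4.5r$, so only the part of $G$ near $3r+I$ matters. The same argument shows that at most one value in $P$ gives $z_j\in G$.

Thus $\Pr(z_j\in G)\le1/s$. The stages are independent, so $\Pr(\mathcal B)\le(2s)^{-k}$. By (5) and (7), the regret is at most $\mathbb E_F\ell\le H(2s)^{-k}$.

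### Proof of part (ii)

Draw the $\theta_j$ independently and uniformly from $\{r+1,\dots,2r\}$, and put $\theta'_j=3r-\theta_j$. Let $F$ place point masses at these values. This defines the prior, and all its shifts are at least $r$.

Under any such $F$, the policy of part (i) has $z_j\in(9r+I)\cup(3r+P)$. This set is disjoint from $G$. Hence (7) gives
$$V_1^*(L;F)\ge\mathbb E_FU-\eta L.\tag{8}$$

Fix $\pi\in\Pi_m$, and implement its randomization by an independent uniform variable in each period. Probabilities now include the prior. We show that $\Pr(\ell\ge\Delta)\ge8^{-k}$.

Say that the seller *deviates* if she fails to trade in a round, posts a price other than $p$ in a shift round, or posts a price other than $1$ in a waiting period. By Lemma 3, a deviation in a stage $j\le J$ forces $\ell\ge\min(H/4,\kappa r)=\Delta$.

Let $Z_j$ be the sum of the remainders through stage $j$. Let $\mathcal E_j$ be the event that the first $j$ stages contain no deviation and no audit, and that $|Z_j-jB|<H/2$. The event $\mathcal E_0$ is certain. On $\mathcal E_k$, the last assertion of Lemma 3(b) rules out $b(Y)>0$, so $\ell\ge\Delta$. By backward induction on $j$, it suffices to prove the following claim.

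*Claim.* Condition on any outcome of the first $j-1$ stages that lies in $\mathcal E_{j-1}$. With probability at least $1/8$, stage $j$ either ends in $\mathcal E_j$ or forces $\ell\ge\Delta$.

Under this conditioning, $J\ge j$. Suppose that the seller reaches the choice round without deviating. Her inventory $X$ is then a constant minus $\theta_j+\xi_j$, and her memory consists of $m$ copies of $(X,1,0)$. Her choice is therefore a function $\tilde\chi$ of $\theta_j+\xi_j$ and the current uniform variable. Set $\tilde\chi=0$ where she would not trade. Use this same function to define $\tilde\chi$ on paths with an earlier deviation.

For any $\xi,\xi'\in I\cup P$, the laws of $\theta_j+\xi$ and $\theta_j+\xi'$ are at total variation distance $|\xi-\xi'|/r\le1/2$. The same bound holds for the laws of $\theta_j+\xi_j$ given $\xi_j\in I$ and given $\xi_j\in P$. Consequently, the event
$$\mathcal C=\{\tilde\chi=0,\ \xi_j\in I\}\cup\{\tilde\chi=1,\ \xi_j\in P\}$$
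has probability at least $\frac12(1-\frac12)=\frac14$.

On $\mathcal C$, a deviation in stage $j$ forces $\ell\ge\Delta$. If there is no deviation, the first four remainders of the stage sum to some
$$z\in(3r+I)\cup(9r+P).$$
The seller then chooses a reset entry $z'$ before seeing $\zeta_j$. Put $\delta=Z_{j-1}-(j-1)B+z-z'$, so that
$$Z_j=jB+\delta+B\,\mathbf 1\{z'\notin G\}.$$
There are two cases.

- If $|\delta|<H/2$, then $|z-z'|<H$, and so $z'\in G$. The event $\mathcal E_j$ then occurs when $\zeta_j=0$.
- Otherwise $H/2\le|\delta|\le11r+H/2\le B-H/2$, and so $\operatorname{dist}(Z_j,B\mathbb Z)\ge H/2$. When $\zeta_j=1$, we have $J=j$. Then either Lemma 3(a) applies, or Lemma 3(b) applies with $Z=Z_j$. Both give $\ell\ge H/4\ge\Delta$.

In each case the required value of $\zeta_j$ has conditional probability $1/2$. This proves the claim.

Since $\ell\ge0$, we obtain $\mathbb E\ell\ge8^{-k}\Delta$. By (8) and (5), the average regret of $\pi$ is at least
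$$8^{-k}\Delta-\eta L\ \ge\ \tfrac12\,8^{-k}\Delta\ \ge\ \frac{H}{2\cdot8^kC_k}.\qquad∎$$

## A.7 Proof of Theorem 3

The conditions on $T$ imply $\lceil T/(m+1)\rceil-1=k$, so the upper bound is Theorem 1.

For the lower bound, put $u=L^{k/(k+2)}\rho^{2/(k+2)}$ and $v=\max(1,u)\le L$. The minimum in the theorem equals
$$\min\{u^{(k+2)/2},u\}=v\,(u/v)^{(k+2)/2}.$$
Choose
$$H=\max\{1,\lfloor v/(4C_k)\rfloor\},\qquad s=\big\lfloor\sqrt{L/(C_kH)}\big\rfloor.$$
Then $v/(8C_k)\le H\le v$, $s\ge2$, and $2s\ge\sqrt{L/(C_kH)}$. The instance of Theorem 2 has inventory at most $L$ and satisfies
$$\mathcal R_\infty\le C_k^{k/2}\,v^{(k+2)/2}L^{-k/2},\qquad\mathcal R_m\ge\frac{v}{16\cdot8^kC_k^2}.$$
Multiply all prices by $C_k^{-k/2}(u/v)^{(k+2)/2}\le1$. This multiplies all regrets by the same factor. The new instance has $\mathcal R_\infty\le u^{(k+2)/2}L^{-k/2}=\rho$ and
$$\mathcal R_m\ge\frac{v\,(u/v)^{(k+2)/2}}{16\cdot8^k\,C_k^{2+k/2}}.\qquad∎$$

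## A.8 Proof of Corollary 1

For part (i), Theorem 1 with $m=0$ bounds the ratio by $(6T\sqrt L)^{T-1}$. This is at most $L^T$ when $L\ge36T^2$.

For the lower bound, apply Theorem 2 with $m=0$, $k=\lfloor(T-2)/5\rfloor$, $H=1$ and $s=\lfloor\sqrt{L/C_k}\rfloor$. Here $\mathcal R_0>0$, so $\mathcal R_\infty>0$ by Theorem 1. If $L\ge(64C_k)^6$, then
$$\frac{\mathcal R_0}{\mathcal R_\infty}\ge\frac{(2s)^k}{2\cdot8^kC_k}\ge\frac{L^{k/2}}{(64C_k)^{3k/2}}\ge L^{k/4}.$$
Both conditions on $L$ follow from $L\ge CT^{30}$ for a suitable universal $C$.

For part (ii), apply Theorem 2 with $m=0$, $T=5k+2$, $s=2^k$ and $H=2^{\lfloor k^2/3\rfloor}$. Then $\log_2L=k^2/3+O(k)$, so $k=\Theta(\sqrt{\log L})$. For all large $k$,
$$\mathcal R_1\le2^{-2k^2/3}\le\frac1L,\qquad\mathcal R_0\ge\frac{L}{2\cdot32^kC_k^2}=L\exp\big(-O(\sqrt{\log L})\big).$$
For an estimator, condition on its data and its internal randomness. These are independent of $F$ under the prior, so Theorem 2(ii) applies to the resulting Markov policy. ∎
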